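# Core-Dense Constraint Satisfaction Without Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernandez de la Vega, Kannan, Karpinski and Vempala gave a polynomial-time approximation scheme (PTAS) for core-dense weighted boolean MAX-rCSP, where $r$ is fixed and, as they implicitly assume, no weight is placed on contradictory conjunctions. We give a short, elementary proof of their theorem. If a fractional assignment is far from optimal in value, then a step along some line of the weight tensor brings it closer to the optimal assignment in distance. A constant number of steps suffices, so all sequences of steps can be tried. The algorithm is deterministic and uses no low-rank approximation or linear programming. The same idea gives a deterministic version of their tensor approximation theorem.

## 1 Introduction

Dense constraint satisfaction problems have long been known to admit approximation schemes [AKK95, FK96]. Fernandez de la Vega, Kannan, Karpinski and Vempala [FKKV05] extended this to *core-dense* instances, a class that also covers metric weights. They approximate a scaled weight tensor by a few rank-1 tensors, found by recursive sampling. They then optimize the approximation using a grid, a separate enumeration of the heavy variables, and a family of linear programs. In this paper we replace all of these steps by one inequality.

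We use their formulation. Fix $r\ge 2$, let $n\ge2$, and let $V=\{1,\dots,2n\}$ index the literals, with $n+i$ the negation of $i$. An instance is a nonzero, nonnegative, symmetric tensor $A$ indexed by $V^r$, with rational entries. Write
$$A(x^{(1)},\dots,x^{(r)})=\sum_{i_1,\dots,i_r}A_{i_1,\dots,i_r}\,x^{(1)}_{i_1}\cdots x^{(r)}_{i_r}.$$
The problem is to find
$$\mathrm{OPT}=\max_{y\in\mathbf S}A(y,\dots,y),\qquad \mathbf S=\{(x,\mathbf 1-x):x\in\{0,1\}^n\}.$$
The node weights, the total weight and the average node weight are
$$D_i=\sum_{i_2,\dots,i_r}A_{i,i_2,\dots,i_r},\qquad W=\sum_{i\in V}D_i,\qquad \bar D=\frac W{2n}.$$

**Definition 1** ([FKKV05]). The *core-strength* of $A$ is
$$c=W^{r-2}\sum_{i_1,\dots,i_r}\frac{A_{i_1,\dots,i_r}^2}{\prod_{j=1}^r(D_{i_j}+\bar D)}.$$
A class of instances is *core-dense* if $c=O(1)$ on the class.

Call a tuple *contradictory* if it contains a literal together with its negation, and let $W'$ be the total weight of the other tuples. Contradictory tuples are never satisfied, and the usual encoding of a CSP by its satisfying conjunctions has $W'=W$. This convention is implicit in [FKKV05], where OPT is bounded below by the value of a random assignment. Some such assumption is necessary; see the remark in Section 3.

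Our main result is a proof of Theorem 3 of [FKKV05] in the following form. Here $L$ is the length of the input, and implied constants may depend on $r$.

**Theorem 1.** *Given $A$ with core-strength $c$ and a rational $0<\delta\le1$, an assignment of value at least $\mathrm{OPT}-\delta W$ can be found deterministically in time $n^{O(c/\delta^2)}L^{O(1)}$. Moreover, $\mathrm{OPT}\ge 2^{-r}W'$. Hence there is a PTAS for every core-dense class of weighted MAX-rCSP's with $W'=W$, or more generally with $W'=\Omega(W)$.*

Section 2 illustrates the idea on MAX-CUT. The proof is in Section 3 and depends on no other section. In Section 3.1 we show that sampling reduces the time to $2^{O(c/\delta^2)}L^{O(1)}$, with success probability $3/4$. Section 3.2 treats maximum bisection.

Although we do not need tensor approximation, the method provides it. Let $\|A\|_F$ be the Euclidean norm of the array of entries, and $\|A\|_2$ the maximum of $A(x^{(1)},\dots,x^{(r)})$ over unit vectors. Theorem 2 of [FKKV05] obtains the following with a randomized algorithm in time $(n/\epsilon)^{O(1/\epsilon^4)}$.

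**Theorem 2.** *Fix $r$. For any real $n\times\dots\times n$ tensor $A$ with $r$ indices and any $0<\epsilon\le1$, one can deterministically find $k\le4/\epsilon^2$ rank-1 tensors $B_1,\dots,B_k$ with*
$$\|A-(B_1+\dots+B_k)\|_2\le\epsilon\|A\|_F,$$
*using $n^{O(1/\epsilon^2)}$ real arithmetic operations, comparisons and square roots.*

This is proved in Section 4. In Section 5 we recover the metric applications of [FKKV05].

**Corollary 3.** *For each constant $\kappa$ there is a PTAS for*

*(a) MAX-rCSP's satisfying $A_{i_1,\dots,i_r}\le\kappa n^{1-r}\sum_jD_{i_j}$ for all tuples;*

*(b) MAX-2CSP's in which each pair of variables carries a satisfiable constraint of weight $w_{ij}=w_{ji}\ge 0$, where $w_{ii}=0$ and $w_{ij}\le\kappa(w_{ik}+w_{kj})$ for all $i,j,k$.*

Several other approaches have appeared since [FKKV05].

- For dense instances there are simple greedy algorithms [MS08, Y14]. The analysis in [MS08] uses martingales.
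- Correlation rounding [BRS11, YZ14, MR17] is the shortest alternative route we know, and it gives error bounds in terms of the Frobenius norm [JKR19]. It requires a Sherali–Adams relaxation and entropy inequalities for its local distributions.
- Bodwin and Vempala [BV19] treat core-dense graphs by a cut decomposition, and note that their algorithms do not readily extend to tensors.
- Enumeration over nets is used for related problems in [BH15, BCCF26], with convex feasibility programs solved at the net points.

The proof below needs only a telescoping sum and the expansion of a square.

Its ingredients have precedents. The node weights $D_i+\bar D$ come from [FKKV05]. Measuring progress by the distance to an unknown target is the perceptron argument [N62], in the projected form familiar from online gradient descent [Z03]. The closest earlier argument is that of Trevisan, Tulsiani and Vadhan [TTV09], who imitate any bounded function, against a given family of tests, by a truncated sum of $O(1/\delta^2)$ tests. Replacing advice about the optimum by exhaustive search appears in [AKK95, BHI02]. What we add is the choice of the optimal assignment as the target and the *lines of the tensor* as the tests. There are only polynomially many lines, they control the objective, and their mean squared length is at most $2^r$ times the core-strength.

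## 2 The 2-dimensional case: dense MAX-CUT

Let $G$ be the adjacency matrix of a graph on $n$ vertices, with rows $G_i$. The function $q(x)=x^TG(\mathbf 1-x)$ extends the cut size to $[0,1]^n$. It is linear in each coordinate, so fractional points can be rounded without loss. Let $x^*$ be a maximum cut and put $d=x^*-x$. Then
$$q(x^*)-q(x)=(\mathbf 1-x^*-x)^TGd\le\sum_i|G_i\cdot d|.$$

If the left side exceeds $\delta n^2$, then $\pm G_i\cdot d>\delta n$ for some vertex $i$ and some sign. Add $\pm\delta$ to the value of every neighbor of $i$, and truncate to $[0,1]$. This lowers $|x^*-x|^2$ by more than $2\delta^2n-\delta^2n=\delta^2n$.

At the center of the cube, $|x^*-x|^2=n/4$. So some sequence of fewer than $1/(4\delta^2)$ such moves reaches a point whose value is within $\delta n^2$ of the optimum. We do not know which sequence it is, but each move has only $2n$ options, and we can try them all.

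## 3 The approximation scheme for core-dense MAX-rCSP's

In this section we prove Theorem 1. Let $P$ be the symmetric tensor obtained from $A/W$ by setting the contradictory entries to zero, and let
$$f(y)=P(y,\dots,y),\qquad K=\{(x,\mathbf 1-x):x\in[0,1]^n\},\qquad y^0=(\tfrac12,\dots,\tfrac12).$$
On $\mathbf S$, $f$ is the objective divided by $W$. Fix an optimal $y^*\in\mathbf S$; it is used only in the analysis.

**Lemma 4.** *Any $y\in K$ can be rounded in polynomial time to a point of $\mathbf S$ without decreasing $f$. In particular, $\mathrm{OPT}\ge Wf(y^0)=2^{-r}W'$.*

*Proof.* As a function of a single $x_i$, each term of $f$ is a nonnegative multiple of a power of $x_i$ or of $1-x_i$. So $f$ is convex in each $x_i$ separately. Move the coordinates one at a time to the better of $0$ and $1$. $\square$

We measure distance using the node weights. Define a probability distribution on $V$ and an inner product by
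$$\mu_i=\frac{D_i+\bar D}{2W},\qquad\langle u,v\rangle=\sum_{i\in V}\mu_iu_iv_i,\qquad\|v\|^2=\langle v,v\rangle.$$
For $I=(i_1,\dots,i_{r-1})\in V^{r-1}$, put $\mu_I=\mu_{i_1}\cdots\mu_{i_{r-1}}$, so that $\sum_I\mu_I=1$. Let $a_I\in\mathbb R^V$ be the scaled line
$$a_I(i)=\frac{P_{I,i}}{\mu_I\,\mu_i}.$$
With $C=2^rc$, Definition 1 gives
$$\sum_I\mu_I\|a_I\|^2=\sum_{I,i}\frac{P_{I,i}^2}{\mu_I\mu_i}\le\sum_{I,i}\frac{(A_{I,i}/W)^2}{\mu_I\mu_i}=C.\tag{1}$$
The last sum is at least $1$ by Cauchy–Schwarz, so $C\ge1$.

Let $\Pi(v)$ be the point of $K$ nearest to $v$ in this norm. Explicitly, its $x_i$ is
$$\frac{\mu_iv_i+\mu_{n+i}(1-v_{n+i})}{\mu_i+\mu_{n+i}}\quad\text{truncated to }[0,1].$$
As with any projection onto a closed convex set containing $y^*$, we have $\|y^*-\Pi(v)\|\le\|y^*-v\|$.

> **Search along lines**
>
> Set $\eta=\delta/(rC)$ and $T=\lceil r^2C/(4\delta^2)\rceil$.
>
> 1. Build the tree of depth $T$ with root $y^0$ in which the children of $y$ are the points $\Pi(y\pm\eta a_I)$, for all $I\in V^{r-1}$ and both signs.
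> 2. Take a node with the largest value of $f$, round it by Lemma 4, and output the result.

The idea is that every node either has nearly optimal value or has a child markedly closer to $y^*$. The next lemma makes this precise. Write $g(y)=f(y^*)-f(y)$.

**Lemma 5.** *Let $y\in K$ and $d=y^*-y$. For each $I$, let $y_I=\Pi(y\pm\eta a_I)$, with the sign chosen so that $\pm\langle a_I,d\rangle\ge0$. Then*
$$\sum_I\mu_I\|y^*-y_I\|^2\le\|y^*-y\|^2-\frac\eta r\bigl(2g(y)-\delta\bigr).$$

*Proof.* Change the arguments of $P$ from $y$ to $y^*$ one at a time. By the symmetry of $P$,
$$g(y)=\sum_{k=0}^{r-1}P(\underbrace{y^*,\dots,y^*}_{k},\underbrace{y,\dots,y}_{r-1-k},d).$$
The coordinates of $y$ and $y^*$ lie in $[0,1]$, so
$$g(y)\le r\sum_I\Bigl|\sum_iP_{I,i}\,d_i\Bigr|=r\sum_I\mu_I|\langle a_I,d\rangle|.\tag{2}$$
On the other hand,
$$\|y^*-y_I\|^2\le\|d\mp\eta a_I\|^2=\|d\|^2-2\eta|\langle a_I,d\rangle|+\eta^2\|a_I\|^2.$$
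Average this with weights $\mu_I$, and use (1), (2) and $\eta^2C=\eta\delta/r$. $\square$

*Proof of Theorem 1.* Suppose that every node of the tree has $g(y)>\delta$. By Lemma 5, every non-leaf node has a child whose squared distance to $y^*$ is smaller by more than $\eta\delta/r$. The root has squared distance $1/4$, and $T\eta\delta/r\ge1/4$. So some leaf has negative squared distance, which is impossible. Thus some node has $g(y)\le\delta$, and the output has value at least $\mathrm{OPT}-\delta W$.

The tree has branching $2(2n)^{r-1}$ and depth $T=O(c/\delta^2)$. Each step adds a precomputed rational to each $x_i$ and truncates, so all numbers have length polynomial in $L$ and $T$. This gives the running time.

Finally, by Lemma 4, the choice $\delta=2^{-r}\epsilon W'/W$ gives value at least $(1-\epsilon)\mathrm{OPT}$. $\square$

**Remark.** The assumption on $W'$ cannot be dropped from the last sentence of Theorem 1. Take any graph on $n-1$ vertices and encode MAX-CUT by setting $A_{i,n+j}=A_{n+j,i}=1$ for each ordered pair $(i,j)$ of adjacent vertices. Now set $A_{n,2n}=A_{2n,n}=n^2$. This changes the value of no assignment, but it makes $\bar D\ge n$ and $c\le4$. A PTAS for such tensors would be one for general MAX-CUT, and would imply P = NP [ALMSS98].

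### 3.1 A faster algorithm via sampling

Lemma 5 holds on average over $I$, so only the signs need to be enumerated, much as rows are sampled in the randomized Kaczmarz method [SV09]. Draw $I_1,\dots,I_T$ independently from the distribution $(\mu_I)$, and use only the line $I_t$ at step $t$. The tree is now binary.

Let $y^0,y^1,\dots,y^T$ be the path that always takes the sign in Lemma 5. Since $y^t$ is independent of $I_{t+1}$, summing the lemma along the path gives
$$0\le\frac14-\frac\eta r\sum_{t<T}\bigl(2\,\mathbb E\,g(y^t)-\delta\bigr).$$
As $r/(4\eta T)\le\delta$, some $t$ has $\mathbb E\,g(y^t)\le\delta$. So the output has expected error at most $\delta W$. The error is nonnegative, so Markov's inequality applies. Running with $\delta/4$ in place of $\delta$ gives error at most $\delta W$ with probability at least $3/4$, in time $2^{O(c/\delta^2)}L^{O(1)}$.

### 3.2 Maximum weighted bisection

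Consider a graph with an even number $n$ of vertices and nonnegative edge weights $w_{ij}$. Encode its cuts by $A_{i,n+j}=A_{n+j,i}=w_{ij}$.

**Corollary 6.** *Maximum weighted bisection has a PTAS on any class of graphs for which these tensors are core-dense.*

*Proof.* Let $y^*$ be an optimal bisection, and replace $K$ by its intersection with the hyperplane $\sum_ix_i=n/2$. This convex set contains $y^0$ and $y^*$, so Lemma 5 and the tree argument are unchanged. Each projection is now a rational convex quadratic program, which can be solved exactly in polynomial time [KTK79]. The depth is constant, so the total time is polynomial.

In place of Lemma 4 we use pipage rounding [AS04]. A fractional point has at least two fractional coordinates $x_i,x_j$. Along $(x_i+t,x_j-t)$, the cut function $\sum_{k<l}w_{kl}(x_k+x_l-2x_kx_l)$ has second derivative $4w_{ij}\ge0$. So we can move until one of the two coordinates is integral without decreasing $f$, and repeat. In particular $f(y^*)\ge f(y^0)=1/4$, and $\delta=\epsilon/4$ suffices. $\square$

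## 4 Tensor approximation without sampling

In this section $|\cdot|$ is the ordinary Euclidean norm. We first approximate the norm $\|\cdot\|_2$.

**Lemma 7.** *For any tensor $R$, one can find vectors $x^{(1)},\dots,x^{(r)}$ of length at most $1$ with*
$$R(x^{(1)},\dots,x^{(r)})\ge\|R\|_2-\tfrac\epsilon2\|R\|_F$$
*in $n^{O(1/\epsilon^2)}$ operations.*

*Proof.* Assume $R\ne0$ and put $\gamma=\epsilon/(2r)$. For each position $k$, consider the lines $R_I\in\mathbb R^n$ obtained by fixing all indices except the $k$th. Let $U_k$ consist of the vectors $\pm R_I/|R_I|$ with $R_I\neq0$. If $d$ is in position $k$ and the other arguments have length at most $1$, Cauchy–Schwarz gives
$$|R(\dots,d,\dots)|\le\Bigl(\sum_I(R_I\cdot d)^2\Bigr)^{1/2}\le\|R\|_F\max_{u\in U_k}u\cdot d.\tag{3}$$

A *move* replaces $x$ by the projection of $x+\gamma u$ onto the unit ball, for some $u\in U_k$. Let $X_k$ be the set of points reachable from $0$ in at most $1/\gamma^2$ moves.

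Let $z^{(1)},\dots,z^{(r)}$ be unit vectors attaining $\|R\|_2$. Whenever $u\cdot(z^{(k)}-x)>\gamma$, the move along $u$ lowers $|z^{(k)}-x|^2$ by more than $\gamma^2$. This quantity starts at $1$. Hence some $x^{(k)}\in X_k$ has $u\cdot(z^{(k)}-x^{(k)})\le\gamma$ for all $u\in U_k$.

By (3), replacing the $z^{(k)}$ by the $x^{(k)}$ one at a time loses at most $r\gamma\|R\|_F$ in total. It therefore suffices to search $X_1\times\dots\times X_r$, which has size $n^{O(1/\epsilon^2)}$. $\square$

*Proof of Theorem 2.* We use the greedy subtraction of [FKKV05]. Start with $R=A$. Apply Lemma 7 to $R$ and let $t=R(x^{(1)},\dots,x^{(r)})$.

If $t>\frac\epsilon2\|A\|_F$, subtract $t\,x^{(1)}\otimes\dots\otimes x^{(r)}$ from $R$ and repeat. This lowers $\|R\|_F^2$ by at least $2t^2-t^2=t^2$, so it happens at most $4/\epsilon^2$ times. Otherwise stop; then
$$\|R\|_2\le t+\tfrac\epsilon2\|R\|_F\le\epsilon\|A\|_F.\qquad\square$$

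## 5 Metric tensors

It remains to check the hypotheses of Theorem 1 for the classes in Corollary 3. The bounds on the core-strength follow the calculations in Section 5 of [FKKV05].

*Proof of Corollary 3.* (a) The hypothesis gives
$$\frac{A_{i_1,\dots,i_r}}{\prod_j(D_{i_j}+\bar D)}\le\frac{\kappa r}{(n\bar D)^{r-1}}=\kappa r\Bigl(\frac2W\Bigr)^{r-1}.$$
Multiplying by $W^{r-2}A_{i_1,\dots,i_r}$ and summing, we get $c\le\kappa r2^{r-1}$.

At most $\binom r2(2n)^{r-2}$ contradictory tuples have a given literal in a given position. Summing the hypothesis over the contradictory tuples therefore gives $W-W'=O(\kappa W/n)$. So $W'\ge W/2$ unless $n$ is bounded by a constant, in which case we try all assignments.

(b) For literals $u$ of $x_i$ and $v$ of $x_j$ with $i\ne j$, put $A_{uv}=w_{ij}$ if making $u$ and $v$ true satisfies the constraint on that pair. All other entries are zero. Then $W'=W$, and $A(y,y)$ is twice the satisfied weight.

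For a literal $u$ of $x_i$, let $s_u=\sum_kw_{ik}$. Averaging the relaxed triangle inequality over $k$ gives $A_{uv}\le\kappa(s_u+s_v)/n$. Since every constraint is satisfiable, $\sum_us_u\le2W$. By symmetry in $u$ and $v$,
$$c\le\frac{2\kappa}n\sum_{u,v}\frac{s_uA_{uv}}{(D_u+\bar D)\bar D}\le\frac{2\kappa}{n\bar D}\sum_us_u\le8\kappa.\qquad\square$$
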